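# Collective excitability and bursting of weakly inertial rotators from a planar mean-field law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations show that adaptive networks of rotators with inertia can burst collectively, but the Ott–Antonsen reduction does not apply to them. We prove a low-dimensional reduction for these networks in the thermodynamic limit, asymptotically as the mass $m$ tends to zero. It holds after a brief stimulus of the incoherent state, for couplings within $O(m^2)$ of onset and order parameters of size $O(m)$. The frequency density may be unimodal or bimodal. It must be even and sufficiently smooth, with a nondegenerate supercritical onset at $m=0$. To leading order, the envelope $\rho$ of the order parameter obeys $\tau_0\dot\rho=\rho\,[S(t)-K_c+pm\rho-q\rho^2]$, with explicit coefficients and a slowly varying coupling $S$. With linear feedback the network becomes a planar system. In one explicit parameter range it is excitable: it has a threshold, fires a single burst and then returns to rest permanently. In another it follows a periodic burst train, for a number of cycles that diverges as $m\to0$.

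## Introduction

Slow feedback of the synchronization level on the coupling can make a population excitable even though none of its members is. Building on [2], Ciszak, Marino, Torcini and Olmi [1] exhibited this effect in two classes of rotator networks. For the bimodal Kuramoto model they explained it through the Ott–Antonsen (OA) reduction [3], which later also gave access to collective canards [4].

For the Kuramoto model with inertia (KMI) the evidence is numerical [1,5]. Reference [1] ends with a prediction and a problem. The prediction is that the irregular bursts of the simulated KMI give way to regular trains in the thermodynamic limit. The problem is to find a low-dimensional description of this model.

Stationary states of the KMI have been computed by self-consistency arguments [6,7], and the loss of stability of incoherence at constant coupling is studied in [8]. Barré and Métivier [9] found by a formal unstable-manifold expansion that any inertia can make the onset discontinuous. Their cubic coefficient diverges at onset, as it does for couplings with a second harmonic [10], so the expansion cannot follow a burst. Regular expansions exist in the presence of noise [11–13]. The rigorous reductions of [14,15] concern $m=0$. During a burst of the noiseless KMI, rotators lock and unlock continually, and there is no spectral gap.

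Here we solve the reduction problem for small mass near onset. The divergent cubic term is replaced by a nonanalytic quadratic one. We deduce collective excitability and, on bounded intervals of slow time, regular burst trains of both kinds reported in [1]: with and without fast oscillations inside the burst.

The proof has two main ingredients. An entropy inequality bounds the distance from the OA manifold independently of the elapsed time. A reciprocity identity, between the population and a second one run backward in time, then identifies the effect of inertia.

## The model

The thermodynamic limit of the network of [1], with an added stimulus $I$, is

$$m\ddot\theta+\dot\theta=\omega+\operatorname{Im}(he^{-i\theta}),\qquad Z=\mathbb E\,e^{i\theta},\tag{1}$$

$$h=SZ+I,\qquad \dot S=\varepsilon(K-S-\alpha R),\qquad R=|Z|.\tag{2}$$

The frequency $\omega$ has density $g$. The population starts from incoherence: $\theta(0)$ is uniform and independent of $\omega$, and $\dot\theta(0)=\omega$. The stimulus is real, $C^1$ and supported in $[0,1]$. The nonlinearity is locally Lipschitz and $|Z|\le1$, so solutions are unique and global.

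Write $\langle\xi\rangle=(1+\xi^2)^{1/2}$, $\hat g(\xi)=\int ge^{i\omega\xi}d\omega$ and $\Gamma(\lambda)=\int_0^\infty\hat g(\xi)e^{-\lambda\xi}d\xi$. The theorems assume the following.

**(H1)** The density $g$ is even, $\hat g$ is Lipschitz, and $|\hat g|+|\hat g'|\le C\langle\xi\rangle^{-6}$.

**(H2)** For some $K_0>0$ and $\Omega\ge0$, the zeros of $1-K_0\Gamma/2$ in $\operatorname{Re}\lambda\ge0$ are exactly $\pm i\Omega$, and they are simple. With derivatives taken at $i\Omega$, the constants

$$\frac1{\tau_0}=-\frac2{K_0^2}\operatorname{Re}\frac1{\Gamma'},\qquad q=\frac{K_0^4}{16}\,\frac{\operatorname{Re}(\Gamma''/\Gamma')}{\operatorname{Re}(1/\Gamma')}$$

are positive.

Thus the onset without inertia is nondegenerate and supercritical. Since $\pi g(\Omega)=\operatorname{Re}\Gamma(i\Omega)=2/K_0$, we can also define

$$p=\tfrac43\,g(\Omega)K_0^3=\frac{8K_0^2}{3\pi}.$$

There are three basic examples.

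* Let $g$ satisfy (H1) and have its unique global maximum at $0$, with $g''(0)<0$. Gaussians and Lorentzians qualify. Then (H2) holds with $\Omega=0$, because $\operatorname{Re}\Gamma/\pi$ is the Poisson integral of $g$, $\Gamma'(0)=-\int(g(0)-g)\omega^{-2}d\omega$ and $\Gamma''(0)=-\pi g''(0)$.
* Two Gaussians placed symmetrically and far enough apart satisfy (H2) with $\Omega>0$, by perturbation of the first example.
* Two Lorentzians of half-width $\Delta$ at $\pm\omega_0$, with $\omega_0>\Delta$, have $1/\Gamma=\lambda+\Delta+\omega_0^2/(\lambda+\Delta)$. Hence $K_0=4\Delta$, $\Omega^2=\omega_0^2-\Delta^2$, $\tau_0=4$ and $q=16\Delta$.

By symmetry $Z$ is real. Its linear response to $h$ is the causal convolution $\mathcal K*h$, where

$$\mathcal K(t)=\tfrac12(1-e^{-t/m})\hat g(t).$$

Let $\tilde{\mathcal K}$ be the Laplace transform. Since $\operatorname{Re}\Gamma'(i\Omega)\ne0$, the equation $K_c\tilde{\mathcal K}(i\Omega_m)=1$ has a real solution $(K_c,\Omega_m)\to(K_0,\Omega)$ as $m\to0$, with $\Omega_m=0$ if $\Omega=0$. Define the *envelope* $\rho=|B|$ by

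$$B(t)=\frac\gamma{K_c}\int_0^te^{-i\Omega_ms}\,(h-K_c\mathcal K*h)\,ds,\qquad \gamma=-\frac1{K_c\tilde{\mathcal K}'(i\Omega_m)}.\tag{3}$$

Finally, put $(n,\bar n)=(1,1)$ if $\Omega=0$, and $(n,\bar n)=(2,4/\pi)$ if $\Omega>0$.

## Collective regimes

The first result holds for any $C^1$ coupling $S(t)$, whether prescribed or generated by feedback.

**Theorem 1 (mean-field law).** *Fix $M$. Suppose that $|I|+|\dot I|\le Mm$ and that, on $[0,t]$,*

$$|S-K_c|\le Mm^2,\qquad|\dot S|\le Mm^3,\qquad\rho\le Mm,\qquad\int_0^t\rho^2ds\le M.$$

*Then, as $m\to0$,*

$$\big|Z(t)-n\operatorname{Re}\big(B(t)e^{i\Omega_mt}\big)\big|\le O(m^2)+\frac{C_0\sup|I|}{1+t},\tag{4}$$

*where $C_0$ depends only on $g$. If $t\ge1$, then also*

$$\rho(t)^2=\rho(1)^2+\frac2{\tau_0}\int_1^t\rho^2\,\big[S-K_c+pm\rho-q\rho^2\big]\,ds+o(m^2).\tag{5}$$

*The errors are uniform in $t$, $S$ and $I$.*

For the adaptive network, fix $a\ge0$, $\delta>0$, real numbers $\kappa,y_0$, and a stimulus profile $\iota$. Set $I=m\iota$ and

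$$\rho=\frac{pm}q\,x_m,\qquad S=K_c+\frac{p^2m^2}q\,y_m,\qquad \tau=\frac{p^2m^2}{q\tau_0}\,t,$$

$$K=K_c+\frac{p^2m^2}q\,\kappa,\qquad\alpha=\frac{pm}{\bar n}\,a,\qquad\varepsilon=\frac{p^2m^2}{q\tau_0}\,\delta.$$

Assume $y_m(0)=y_0$ and

$$x_0:=\frac{2q}{pK_0^2|\Gamma'(i\Omega)|}\Big|\int\iota(t)e^{-i\Omega t}dt\Big|>0.$$

**Theorem 2 (planar reduction).** *As $m\to0$, the pair $(x_m,y_m)$ converges to the solution of*

$$\frac{dx}{d\tau}=x\,(y+x-x^2),\qquad\frac{dy}{d\tau}=\delta\,(\kappa-y-ax)\tag{6}$$

*starting at $(x_0,y_0)$. The convergence is uniform for $t\ge1$ and bounded $\tau$.*

**Theorem 3 (excitability and bursting).**

*(i) Let $-\frac14<\kappa<0$, $a\ge1$ and $y_0=\kappa$. Then the convergence in Theorem 2 is uniform on the whole half-line $t\ge1$. For every sufficiently small fixed $m$, one has $R\to0$ and $S\to K$ as $t\to\infty$.*

*Put $x_\pm=\frac12(1\pm\sqrt{1+4\kappa})$. If $x_0<x_-$, then $x$ decreases monotonically. If $x_-<x_0<x_+$, then $x$ has exactly one maximum. As $\delta\to0$ its height tends to $x_+$, whatever the value of $x_0$.*

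*(ii) Let $0<\kappa<\frac a2-\frac14$, let $x_*\in(0,\frac12)$ solve $x_*^2+(a-1)x_*=\kappa$, and let $\delta<x_*(1-2x_*)$. Unless $(x_0,y_0)=(x_*,\kappa-ax_*)$, the solution of (6) approaches a nonconstant periodic orbit in $x>0$. For small enough $m$, the network follows this solution to any prescribed accuracy for any prescribed number of cycles.*

By (4), the bursts have no fast oscillations at leading order when $\Omega=0$. When $\Omega>0$ they carry a standing wave of frequency $\Omega_m$.

## Mean-field analysis

The core of the proof is a statement about (1) with a prescribed complex field $h$. From now on $\|\cdot\|$ is the $L^2$ norm in time. No constant depends on the length of the time interval.

**Proposition 4.** *Let $g$ satisfy (H1), except that it need not be even. Let $h$ be continuous on $[0,t]$, with $\sup|h|=O(m)$ and $\|h\|=O(1)$. Put $\mathcal N=Z-\mathcal K*h$.*

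*(a) One has $\sup|\mathcal N|+\|\mathcal N\|=O(m^2)$.*

*(b) Let $\Theta$ range over a compact subset of $\mathbb R\setminus\{0\}$. Let $b,b_1\in C^1$ vanish at $0$, and write $\mathsf b=|b|+|b_1|$ and $\mathsf b'=|\dot b|+|\dot b_1|$. Suppose that*

$$\sup\mathsf b+\|\mathsf b'\|=O(m),\qquad\|\mathsf b\|=O(1),\qquad\int\mathsf b\,\mathsf b'+\|h-b-b_1e^{i\Theta s}\|=O(m^2).$$

*Then, uniformly under these bounds,*

$$\int_0^t\bar b\,\mathcal N\,ds=\int_0^t|b|^2\Big[\tfrac43mg(0)|b|-c_0|b|^2-c_1|b_1|^2\Big]ds+o(m^2),\tag{7}$$

*where*

$$c_0=\frac1{16}\int_0^\infty\xi^2\hat g\,d\xi,\qquad c_1=\frac14\int_0^\infty\hat g(\xi)\int_0^\xi(\xi-\eta)e^{-i\Theta\eta}\,d\eta\,d\xi.$$

*Proof of Theorem 1.* As $m\to0$, $\mathcal K\to\hat g/2$ in $L^1(\langle t\rangle^4dt)$, while $\mathcal K$ and $t\mathcal K$ have uniformly bounded variation. By (H2), the only zeros of $1-K_c\tilde{\mathcal K}$ in the closed right half-plane are therefore the simple zeros $\pm i\Omega_m$.

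Subtract the polar parts from $K_c\tilde{\mathcal K}/(1-K_c\tilde{\mathcal K})$. The remainder and its derivative are $O(\langle|\lambda|\rangle^{-1})$, uniformly in $m$. By the Paley–Wiener theorem, the remainder is the transform of a kernel $\mathcal R$ with $\|\langle t\rangle\mathcal R\|\le C$. In particular $\mathcal R$ is bounded in $L^1$.

Put $Q=(S-K_c)Z+K_c\mathcal N$, so that $h=K_c\mathcal K*h+Q+I$. Solving this Volterra equation gives

$$K_c\mathcal K*h=nK_c\operatorname{Re}(Be^{i\Omega_mt})+\mathcal R*(Q+I),\qquad\dot B=\frac\gamma{K_c}e^{-i\Omega_mt}(Q+I).\tag{8}$$

Work first on a maximal subinterval on which $|Z|\le M'm$ and $\|Z\|\le M'$. Proposition 4(a) gives $\|Q\|=O(m^2)$ there. Equation (8) then yields (4), together with

$$\|Z-n\operatorname{Re}(Be^{i\Omega_ms})\|=O(m).$$

If $M'$ is large in terms of $M$, and $m$ is small, both provisional inequalities are strict. They therefore hold on all of $[0,t]$.

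Pass to the frame rotating at $\Omega_m$. This is an exact symmetry of (1), under which $\hat g$ becomes $\hat ge^{-i\Omega_m\xi}$. Apply Proposition 4(b) with

$$b=K_cB+(I+\mathcal R*I)e^{-i\Omega_ms},\qquad b_1=(n-1)K_c\bar B.$$

Take $\Theta=-2\Omega_m$, or $\Theta=1$ if $\Omega=0$. The hypotheses follow from (8), because $I+\mathcal R*I$ and its derivative are $O(m)$ in $L^1\cap L^\infty$. For the same reason, replacing $b$ by $K_cB$ in (7) costs $o(m^2)$. So does discarding the interval $[0,1]$.

Now integrate $\frac d{dt}|B|^2=2\operatorname{Re}(\bar B\dot B)$ from $1$ to $t$. When $\Omega>0$, the term $\int(S-K_c)\bar B^2e^{-2i\Omega_ms}ds$ appears, and it is $O(m^3)$ by an integration by parts. We obtain

$$\rho^2\Big|_1^t=\frac{2\operatorname{Re}\gamma}{K_0}\int_1^t\rho^2(S-K_c+pm\rho)-2K_0^3\operatorname{Re}\big[\gamma c_0+(n-1)\gamma c_1\big]\int_1^t\rho^4+o(m^2).$$

Here $\gamma\to-2/(K_0\Gamma'(i\Omega))$ and $c_0\to\Gamma''(i\Omega)/16$. When $\Omega>0$,

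$$c_1\to-\frac{\Gamma(-i\Omega)-\Gamma(i\Omega)+2i\Omega\Gamma'(i\Omega)}{16\Omega^2}=\frac{\Gamma'(i\Omega)}{8i\Omega},$$

so $\operatorname{Re}(\gamma c_1)\to0$. This proves (5). ∎

The next five sections prove Proposition 4.

## Elimination of the velocity

Divide time by $m$, and multiply $\omega,h,b,b_1$ by $m$, keeping their names. The mass becomes $1$, the transform of the frequency density becomes $\hat g(m\xi)$, and the time $s$ runs over $[0,T]$ with $T=t/m$. Choose $r\asymp m^2$ and $A\asymp m$ such that

$$|h|\le r,\qquad\|h\|^2\le A.$$

With $\mathsf h=b+b_1e^{im\Theta s}$, the hypotheses of part (b) become

$$\sup\mathsf b\lesssim m^2,\qquad\|\mathsf b\|\lesssim m^{1/2},\qquad\|\mathsf b'\|+\|h-\mathsf h\|\lesssim m^{5/2},\qquad\int\mathsf b\,\mathsf b'\lesssim m^4.\tag{9}$$

Let $v=\dot\theta-\omega$ and $\psi=\theta+v$. Then

$$\dot\psi=\omega+V,\qquad\dot v=V-v,\qquad V=\operatorname{Im}(he^{-i(\psi-v)}).$$

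Write $|\cdot|_*$ for the $H^8(\mathbb R\times\mathbb T)$ norm in $(\omega,\psi)$, and set

$$U(s,\omega)=\int_0^se^{-(1-i\omega)\eta}h(s-\eta)\,d\eta,\qquad\tilde h(s)^2=\int_0^se^{-\eta/2}|h(s-\eta)|^2d\eta.$$

Note that $\tilde h\lesssim r$ and $\|\tilde h\|\lesssim\sqrt A$.

**Lemma 5.** *For small $r$, the population lies on a graph $v=v(s,\omega,\psi)$ with $|v-\operatorname{Im}(Ue^{-i\psi})|_*\lesssim r\tilde h$. On this graph $V=\operatorname{Im}(he^{-i\psi})+W$, where*

$$|W|_*\lesssim|h|\tilde h,\qquad\big|W-\tfrac12\operatorname{Im}(hUe^{-2i\psi}+\bar hU)\big|_*\lesssim r|h|\tilde h.\tag{10}$$

*Proof.* The graph must solve $\partial_sv+(\omega+V)\partial_\psi v+v=V$ with zero initial data. The function $v^1=\operatorname{Im}(Ue^{-i\psi})$ has $H^9$ norm $\lesssim\tilde h$ by Plancherel's theorem. The difference $v^2=v-v^1$ must solve

$$\partial_sv^2+(\omega+V)\partial_\psi v^2+v^2=W-V\partial_\psi v^1,\qquad W=\operatorname{Im}\big(he^{-i\psi}(e^{iv}-1)\big).$$

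This quasilinear transport equation is locally well posed in $H^8$, since the substitution $\psi\mapsto\psi-\omega s$ removes the unbounded coefficient.

Use the equivalent norm that gives $\partial_\omega^j\partial_\psi^l$ the weight $32^{-j}$. Commuting derivatives with $\omega\partial_\psi$ then costs at most one quarter of the damping. While $|v|_*\le1$, the Sobolev product and commutator estimates give $|W|_*\lesssim|h||v|_*$ and

$$\tfrac d{ds}|v^2|_*\le-\tfrac12|v^2|_*+Cr\tilde h.$$

Since $\tilde h(s')\le e^{(s-s')/4}\tilde h(s)$ for $s'\le s$, we get $|v^2|_*\lesssim r\tilde h$. The solution therefore extends to $[0,T]$. Expanding $e^{iv}$ gives (10). ∎

## Distance from the Ott–Antonsen manifold

Let $f=1+F$ be the density of $\psi$ given $\omega$, relative to $d\psi/2\pi$. For a function $P(\omega,\psi)$ write

$$P_k(\omega)=\int e^{ik\psi}P\,\frac{d\psi}{2\pi}=\int\hat P_k(\xi)e^{i\omega\xi}d\xi,\qquad\langle P,P'\rangle=\sum_k\int\hat P_k\overline{\hat P'_k}\,d\xi.$$

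Functions of $\xi$ act as Fourier multipliers. We write $P_\pm$ for the parts with $\pm k\ge1$, and $\Pi P=P_+$. For $L\ge1$ define

$$|P|_L^2=\frac1L\sum_k\int\langle\xi/L\rangle^{-4}|\hat P_k|^2d\xi,\qquad\|P\|_L^2=\int_0^T|P|_L^2\,ds,\qquad|P|_\flat^2=\sum_{k\ne0}\frac1{|k|}\int|\hat P_k|^2d\xi.$$

The continuity equation reads

$$\dot f_k=ik\omega f_k+\tfrac k2(hf_{k-1}-\bar hf_{k+1})+ik(Wf)_k.\tag{11}$$

Subtracting the linear response from $F$ leaves a transport equation with source in $H^7$. Thus $F\in C([0,T];H^7)$, which justifies the energy identities below.

Let $f^0=1+F^0$ solve (11) with $W=0$ and $f^0(0)=1$. This is the OA solution [3,16]: $f_k^0=z^k$ for $k\ge1$, where $\dot z=i\omega z+\frac12(h-\bar hz^2)$. Put $G=f-f^0$, $u=\hat F$, $u^0=\hat F^0$ and $d=\hat G$. Then $d_0=0$ and

$$\partial_sd_k+k\partial_\xi d_k=\tfrac k2(hd_{k-1}-\bar hd_{k+1})+ik\widehat{(Wf)}_k.\tag{12}$$

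The function $z$ is bounded and analytic for $\operatorname{Im}\omega>0$. Hence $u_k^0$ is supported in $\xi\ge0$ for $k\ge1$. On $\xi>0$,

$$\partial_\xi u_k^0=-k^{-1}\partial_su_k^0+\tfrac12(hu_{k-1}^0-\bar hu_{k+1}^0),\qquad u_k^0(s,0+)=\tfrac12h(s)\delta_{k1},$$

with $u_0^0=0$. Regard this as an evolution in $\xi$ on $L^2((0,T);\ell^2)$. The first term generates time delays, which are contractions. The second is skew-adjoint and has norm at most $r$. Duhamel's expansion therefore gives, with $h$ extended by zero,

$$\|u^0(\cdot,\xi)\|\lesssim\sqrt A,\qquad\|(u_k^0)_{k\ge2}(\cdot,\xi)\|\lesssim r\xi\sqrt A,\tag{13}$$

$$u_1^0=\tfrac12h(s-\xi)-\frac18\iint_{0<\xi_1<\xi_2<\xi}\bar h(s_1)\,h\big(s_1-\tfrac{\xi_2-\xi_1}2\big)\,h\big(s_1-\tfrac{\xi_2+\xi_1}2\big)\,d\xi_1d\xi_2+O_{L^2}\big((r\xi)^3\sqrt A\big),\tag{14}$$

where $s_1=s-\xi+\xi_2$.

We also need two product estimates. If a bounded multiplier $\varsigma$ satisfies $|\varsigma'(\xi)|\lesssim L^{-1}\langle\xi/L\rangle^{-4}$, then

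$$|WP|_L\lesssim|W|_*|P|_L,\qquad|\langle[\varsigma,W]P,P'\rangle|\lesssim|W|_*|P|_L|P'|_L.\tag{15}$$

Both follow from Young's inequality, using $\sum_k\int\langle\xi\rangle^5|\hat W_k|\,d\xi\lesssim|W|_*$, Peetre's inequality, and

$$|\varsigma(\xi)-\varsigma(\eta)|\lesssim L^{-1}\langle\xi-\eta\rangle^5\langle\xi/L\rangle^{-2}\langle\eta/L\rangle^{-2}.$$

This last bound, and hence (15), also holds for $\varsigma=\operatorname{sgn}\xi$ with $L=1$.

**Lemma 6.** *For small $r$ and $1\le L\le1/r$,*

$$\|G\|_L^2+\sup_s\sum_{k\ge1}\frac1k\int_{\xi<0}|d_k|^2d\xi\lesssim r^2A,\qquad\sup_s|F|_\flat^2\lesssim A.$$

*Proof.* We combine entropy with a weighted Fourier energy of the kind introduced by Dietert [15]. The monotone weight acts as in Kato's local smoothing estimate [17].

The Lebedev–Milin inequality [18] states that $\log\int e^\varphi\frac{d\psi}{2\pi}\le\sum_{k\ge1}k|\varphi_k|^2$ for real $\varphi$ of mean zero. By duality,

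$$\mathcal D(\omega):=\int f\log f\,\frac{d\psi}{2\pi}-\sum_{k\ge1}\frac{|f_k|^2}k\ \ge0.$$

The entropy satisfies

$$\frac d{ds}\int f\log f\,\frac{d\psi}{2\pi}=\operatorname{Re}(\bar hf_1)-\int F\,\partial_\psi W\,\frac{d\psi}{2\pi}.\tag{16}$$

By (11), the derivative of $\sum|f_k|^2/k$ contains the same term $\operatorname{Re}(\bar hf_1)$. Thus only $W$ changes $\mathcal D$.

Let $\chi_L(\xi)=\frac2\pi\int_{\xi/L}^\infty\langle\eta\rangle^{-4}d\eta$, $\sigma_L=1-2\chi_L$ and $\sigma=\operatorname{sgn}\xi$. Consider

$$\mathcal E=\int\mathcal D\,\frac{d\omega}{2\pi}+2\sum_{k\ge1}\frac1k\int\chi_L|d_k|^2d\xi\ \ge0,\qquad\mathcal E(0)=0.$$

The terms containing $h$ in (12) telescope. Also $\Pi(2\chi_LG-F)=-\Pi(\sigma_LG+\sigma F^0)$. Since $\sigma_L$ and $\sigma$ are odd and the densities are real,

$$\dot{\mathcal E}=-\tfrac2\pi|G|_L^2-\langle\partial_\psi W,F\rangle-\langle iW(1+F),\,\sigma_LG+\sigma F^0\rangle.\tag{17}$$

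Consider first the terms linear in $(G,F^0)$. After time integration, those containing $G$ are $O(r\sqrt A\,\|G\|_1)$. Those containing $F^0$ are $O(r^2A)$. For $|k|=1$ this holds because the first harmonics of $W$ are $O(r|h|\tilde h)$ by (10). For $|k|\ge2$ it follows from (13).

For the quadratic terms put $C_\varsigma(P,P')=i\langle[\varsigma,W]P,P'\rangle$. Then

$$\langle iWF,\sigma_LG+\sigma F^0\rangle=\tfrac12C_{\sigma_L}(G,G)+C_{\sigma_L}(F^0,G)+\tfrac12C_\sigma(F^0,F^0)+\langle iWG,(\sigma-\sigma_L)F^0\rangle.$$

By (13) and (15), the first three terms have time integral $O(r^2\|G\|_L^2+r^2A)$. Since $|\sigma-\sigma_L|\lesssim\langle\xi/L\rangle^{-3}$, the last has time integral $O(r^2L\sqrt A\,\|G\|_L)$. Using $rL\le1$, we obtain

$$\sup_s\mathcal E+\|G\|_L^2\lesssim r^2\|G\|_L^2+r\sqrt A\,(\|G\|_1+\|G\|_L)+r^2A.$$

Taking first $L=1$ and then general $L$ proves the first assertion.

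Next integrate (12) for $k=1$ along characteristics from $\xi_0\in[-2,-1]$, and average over $\xi_0$. With (13), this gives $\|u_1(\cdot,\xi)\|\lesssim\sqrt A$ for almost every $|\xi|\le1$.

Integrate (16) in time and against the weight $(j\sin(\omega/j)/\omega)^2$. The Fourier transform of this weight is nonnegative, has mass $2\pi$ and is supported in $[-2/j,2/j]$. The first term on the right therefore contributes $O(A)$, uniformly for $j\ge2$. The second tends to a quantity that is $O(rA)$. Fatou's lemma and $\mathcal D\ge0$ give $|F|_\flat^2\lesssim A$. ∎

## Reciprocity with a backward population

Lemma 6 bounds the correction due to inertia at the right order. We now determine its value, assuming (9). Note that $rA\asymp m^3$.

Let $f^\dagger=1+F^\dagger$ solve (11) with the same $h$ and $W$, but with the terminal condition $f^\dagger(T)=1$. Reverse both time and $\omega$. The bounds on $W$ used in Lemma 6 are unchanged. Hence Lemma 6 and (13) hold for $f^\dagger$, with $\xi$ reversed. The leading term of $\hat F_1^\dagger$ is $-\frac12h(s-\xi)$ on $\xi<0$.

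To separate the two frequencies in $\mathsf h$, let $\Sigma=\{jm\Theta/6:\ j\in\mathbb Z,\ |j|\le12\}$ and

$$\phi(\omega)=\prod_{j=1}^{12}\frac{\cos(\eta_0\omega/m)-\cos(\eta_0j\Theta/6)}{1-\cos(\eta_0j\Theta/6)},$$

where $\eta_0>0$ is small and fixed. Then $\phi(0)=1$, and $\phi$ vanishes on $\Sigma\setminus\{0\}$. Multiplication by $\phi$ is a bounded finite combination of shifts in $\xi$, each by at most $1/(2m)$.

Take a smooth probability density $\beta$ supported in $[-2,-1]$, and define

$$D(s)=m\int\beta(m\xi)\,d_1(s,\xi)\,d\xi,\qquad J=\int_0^T\!\!\int\phi\,\overline{hU}\,f_1f_1^\dagger\,d\omega\,ds.$$

**Lemma 7.** $\displaystyle\int_0^T\bar bD\,ds=-\frac{\bar J}{4\pi}+O(m^4).$

*Proof.* Put $L=1/m$, $\chi(\xi)=\int_{m\xi}^\infty\beta$ and $P=\phi F^\dagger$. The pairing

$$\sum_{k\ge1}\frac1k\int\chi\,d_k\overline{\hat P_k}\,d\xi$$

vanishes at both $s=0$ and $s=T$. The source $\phi h/2$ in the equation for $P_1$ does not meet the support of $\chi$. The other terms containing $h$ telescope, and $\chi G_+=\chi F_+$. Differentiating the pairing and integrating in time gives the exact identity

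$$0=\int_0^T\Big\{\langle\chi'G_+,P\rangle+\langle iW,\chi P_+\rangle+\langle\chi F_+,i\phi W\rangle+i\langle[\chi\Pi,W]F,P\rangle\Big\}\,ds.\tag{18}$$

On the support of $\chi'$ we have $\hat P_k=-\frac12b(s)\delta_{k1}$ for $k\ge1$, up to an error $O(m^{3/2})$ in $L^2(ds\,|\chi'|d\xi;\ell^2)$. Indeed, the nonlinear terms cost $rL\sqrt A$. Freezing $b$ and $b_1$ over times $O(L)$ costs $L\|\mathsf b'\|+r\sqrt L$, and $\phi$ removes the component $b_1$. By Lemma 6, the first term in (18) contributes $\frac12\int\bar bD\,ds+O(m^4)$.

The second and third terms involve $\hat W$ only on $|\xi|\ge L/2$. They contribute $O(L^{-3/2}rA)$.

In the fourth term write $[\chi\Pi,W]=[\chi,W]\Pi+\chi[\Pi,W]$. By (15), the first summand contributes $O(r^2A)$. The second gives

$$i\langle WF_-,\chi P_+\rangle-i\langle WF_+,\chi P_-\rangle.\tag{19}$$

Since $\sup_\omega|W_j|\lesssim\langle j\rangle^{-7}|W|_*$, modes of opposite sign satisfy

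$$|\langle WF_\mp,P'_\pm\rangle|\lesssim|W|_*|F|_\flat|P'|_\flat.\tag{20}$$

By the backward version of Lemma 6, both $\chi P_-$ and $1_{\xi>L}P_+$ have $\flat$-norm $O(r\sqrt A)$. As $\int|W|_*ds\lesssim A$, they contribute $O(rA^2)$. The remaining part of $(1-\chi)P_+$ is supported in $|\xi|\le2L$, and contributes $O(r^2LA)$ by (15).

We may thus replace (19) by $i\langle WF_-,P_+\rangle$. By (20), we may also replace $W$ by its leading part in (10), at a cost $O(rA^2)$. That leading part connects a negative mode to a positive one only from $k=-1$ to $k=1$, with coefficient $hU/(4i)$. Its contribution is $\bar J/(8\pi)$. All the errors are $O(m^4)$. ∎

## Averaging over locked and drifting rotators

The advantage of Lemma 7 is that $J$ needs to be known only to leading order.

**Lemma 8.** $\displaystyle J=-\frac83\int_0^T|b|^3ds+o(m^3).$

*Proof.* It suffices to argue along an arbitrary sequence with $m\to0$, passing to subsequences as needed.

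*Step 1: removal of the nonresonant rotators.* An integration by parts in $U$, together with (9), gives

$$\overline{hU}=\sum_{j=0}^2a_j(s,\omega)e^{-ijm\Theta s}+O_{L^1_sL^\infty_\omega}(m^3).$$

Each $a_j$ is quadratic in $\bar b,\bar b_1$, with bounded coefficients independent of $s$, and $a_0=\bar b^2/(1+i\omega)$. Since $\int|f_1f_1^\dagger|d\omega\lesssim A$, the remainder changes $J$ by $O(m^4)$.

Let $\mathsf e=|h-\mathsf h|+\sup_{\omega,\psi}|W|$, so that $\int\mathsf b^2\mathsf e\,ds\lesssim m^5$. By (11),

$$(\partial_s-2i\omega)(f_1f_1^\dagger)=\tfrac12\mathsf h\,(f_1+f_1^\dagger)-\tfrac12\bar{\mathsf h}\,(f_2f_1^\dagger+f_1f_2^\dagger)+O\big(\mathsf e(|f_1|+|f_1^\dagger|)\big).$$

Each of $f_1$, $f_1^\dagger$, $f_2f_1^\dagger$ and $f_1f_2^\dagger$ in turn solves $\dot X=il\omega X+O(r)$, with $l=1$ or $3$. Integrate by parts twice using these equations. The denominators vanish only on $\Sigma$. With $\ell=\operatorname{dist}(\omega,\Sigma)$, we get

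$$\Big|\int a_je^{-ijm\Theta s}f_1f_1^\dagger\,ds\Big|\lesssim\frac1\ell\int(\mathsf b\,\mathsf b'+\mathsf b^2\mathsf e)(|f_1|+|f_1^\dagger|)\,ds+\frac{r^2A}{\ell^2}.$$

Fix $\Lambda\ge1$. By Cauchy–Schwarz and Lemma 6, the region $\ell>\Lambda r$ contributes $O(m^4\sqrt{A/r}+rA/\Lambda)$.

Within $\Lambda r$ of a nonzero point of $\Sigma$ we have $\phi=O(\Lambda m)$, so these regions contribute $o(m^3)$. On $|\omega|\le\Lambda r$, the product $f_1f_1^\dagger$ has time derivative $O(\Lambda r)$. Integrating $e^{-ijm\Theta s}$ by parts then removes the terms with $j\ne0$. Hence

$$J=\int_0^T\!\!\int_{|\omega|\le\Lambda r}\bar b^2f_1f_1^\dagger\,d\omega\,ds+O(m^3/\Lambda)+o(m^3).\tag{21}$$

*Step 2: an invariant measure.* Put $\nu=\omega/r$, $\varrho=|b|/r$ and

$$(w,w^\dagger,\zeta)=\frac{\bar b}{|b|}\big(e^{i\psi},\,e^{i\psi^\dagger},\,z(s,ir)\big).$$

Push forward the measure

$$\frac{|b|^2ds}A\,\frac{d\nu}{\pi(1+\nu^2)}\,f(s,r\nu,\psi)\,f^\dagger(s,r\nu,\psi^\dagger)\,\frac{d\psi\,d\psi^\dagger}{4\pi^2}$$

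to the variables $(\varrho,\nu,w,w^\dagger,\zeta)$. These measures are bounded and tight. Let $\mu$ be a weak limit. Its $(\varrho,\nu)$-marginal is the product of a measure $\mu_0(d\varrho)$ and the Cauchy law.

We claim that $\mu$ is invariant under the flow in which $\varrho,\nu$ are constant, both $w$ and $w^\dagger$ solve

$$\dot w=i\nu w+\tfrac\varrho2(1-w^2),\tag{22}$$

and $\zeta$ solves (22) with $\nu=i$.

Take a smooth test function $\varphi$, compactly supported in $\nu$. Differentiate $|b|^2\varphi$ along the actual trajectories, average, integrate in time and divide by $rA$. As a function of $b$, the quantity $|b|^2\varphi$ has gradient $O(|b|)$. By (9), the boundary terms and the terms containing $\dot b$ or $\mathsf e$ are $O(m)$. So are those containing $b_1e^{im\Theta s}$ or its conjugate, after one more integration by parts. What remains is the generator of (22) applied to $\varphi$, which proves the claim.

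*Step 3: identification of the measure.* For $\operatorname{Im}\nu>0$, the flow (22) contracts the closed unit disc to a fixed point $z_*(\nu)$, which is bounded and analytic in $\nu$. Thus $\zeta=z_*(i)$ almost everywhere. For real $\nu$ we use the boundary values of $z_*$ and distinguish two cases.

* If $|\nu|>\varrho$, then $z_*$ is imaginary. A disc automorphism sending $0$ to $z_*$ conjugates a nontrivial rotation to (22). By the mean value property, the time averages of $w$ and $ww^\dagger$ are $z_*$ and $z_*^2=-|z_*|^2$.
* If $|\nu|<\varrho$, invariant measures are supported on the stable point $z_*=(i\nu+\sqrt{\varrho^2-\nu^2})/\varrho$ and the unstable point $-1/z_*$. The latter has strictly smaller real part.

It remains to exclude forward mass at the unstable point. The Poisson formula gives

$$\int\frac{f_1(s,r\nu)}{\pi(1+\nu^2)}\,d\nu-z(s,ir)=\int e^{-r|\xi|}d_1\,d\xi.$$

By Lemma 6 with $L=1/r$, the right side has $L^2$ norm $O(\sqrt A)$. Its integral against $|b|^2ds/A$ is therefore $O(r)$. Using the Poisson formula again,

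$$\int w\,d\mu=\int z_*(i)\,d\mu=\int z_*(\nu)\,d\mu.$$

Comparing real parts forces $w=z_*$ almost everywhere on $|\nu|<\varrho$. The time-reversed argument forces $w^\dagger=-1/z_*$ there. In both cases, therefore, the conditional mean of $ww^\dagger$ given $(\varrho,\nu)$ is $-|z_*|^2$. Moreover,

$$\int_{\mathbb R}|z_*|^2d\nu=2\varrho+2\varrho\int_1^\infty\big(\nu-\sqrt{\nu^2-1}\big)^2d\nu=\tfrac83\varrho.$$

Divide (21) by $rA$, let $m\to0$, and then let $\Lambda\to\infty$. The lemma follows, because $\int\varrho\,d\mu_0=\lim(rA)^{-1}\int|b|^3ds$. ∎

## Response of the order parameter

*Proof of Proposition 4.* In the present units the linear response is $\frac12\int_0^\infty\hat g(m\xi)h(s-\xi)d\xi-\frac12\mathbb EU$. Hence $\mathcal N=\mathcal N_1+\mathcal N_2+\mathcal N_3$, where

$$\mathcal N_1=\int\hat g(m\xi)d_1\,d\xi,\qquad\mathcal N_2=\int_0^\infty\hat g(m\xi)\big[u_1^0-\tfrac12h(s-\xi)\big]d\xi,\qquad\mathcal N_3=\mathbb E\big[e^{i\psi}(e^{-iv}-1)+\tfrac12U\big].$$

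We repeatedly use the bound $|\int\Phi(m\xi)\hat P_k\,d\xi|\lesssim m^{-1}|P|_{1/m}$, valid when $|\Phi(\xi)|\lesssim\langle\xi\rangle^{-3}$.

By Lemma 5,

$$\mathcal N_3=\frac12\int_0^se^{-\eta}\,\bar h(s-\eta)\int\hat g(m(\xi-\eta))\,u_2\,d\xi\,d\eta+O(r\tilde h).$$

By (13) and Lemma 6, $\|\mathcal N_3\|\lesssim m^{5/2}$. Its definition also gives $\sup|\mathcal N_3|\lesssim m^2$.

Lemma 6 and (14) give $\|\mathcal N_1\|+\|\mathcal N_2\|\lesssim m^{3/2}$. By (11),

$$\frac d{ds}(\mathcal N_1+\mathcal N_2)=m\int\hat g'(m\xi)\big[u_1-\tfrac12h(s-\xi)1_{\xi>0}\big]d\xi+\int\hat g(m\xi)\big[i\widehat{(Wf)}_1-\tfrac12\bar hu_2\big]d\xi.$$

By (10) and (15), the first harmonic of $Wf$ has $\|\cdot\|_{1/m}$-norm $O(r^2\sqrt A)$. The derivative above thus has $L^2$ norm $O(m^{5/2})$, and so $\sup|\mathcal N_1+\mathcal N_2|\lesssim m^2$. Returning to the original time proves (a).

For (b), the contribution of $\mathcal N_3$ to $\int\bar b\mathcal N$ is $O(m^3)$.

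In $\mathcal N_2$, insert (14), replace $h$ by $\mathsf h$, and evaluate $b$ and $b_1$ at time $s$. By (9), this changes $\mathcal N_2$ by $O_{L^2}(m^{5/2})$. After multiplication by $\bar b$, the terms that retain a factor $e^{ijm\Theta s}$ with $j\ne0$ are negligible by an integration by parts. Integrating the others in $\xi_1,\xi_2,\xi$ gives

$$\int\bar b\,\mathcal N_2\,ds=-m^{-3}\int|b|^2\big(c_0|b|^2+c_1|b_1|^2\big)ds+o(m^2).$$

For $\mathcal N_1$, note that $\int\hat g=2\pi g(0)$. Hence $2\pi g(0)\beta-\hat g$ has a primitive $\Phi$ with $|\Phi(\xi)|\lesssim\langle\xi\rangle^{-5}$. Set $Y=m^{-1}\int\Phi(m\xi)d_1\,d\xi$. Equation (12) gives

$$\mathcal N_1=\frac{2\pi g(0)}mD-\dot Y+O_{L^2}(m^{5/2}).$$

Lemma 6 yields $\|Y\|\lesssim m^{1/2}$ and $\|\dot Y\|\lesssim m^{3/2}$, so $|Y(T)|\lesssim m$. An integration by parts and (9) give $\int\bar b\dot Y\,ds=O(m^3)$. By Lemmas 7 and 8,

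$$\int\bar b\,\mathcal N_1\,ds=\frac{4g(0)}{3m}\int|b|^3ds+o(m^2).$$

In the original units, the sum of the three contributions is (7). ∎

## Slow–fast analysis of the mean-field model

*Proof of Theorem 2.* On a bounded interval of $\tau$, stop the solution when $x_m$ reaches a large constant. By (4), $R/m$ is bounded up to that time, and for small $m$ the bound does not depend on the constants assumed for $S$. The feedback equation then bounds $y_m$ and gives $\dot S=O(m^4)$. By continuity, the hypotheses of Theorem 1 hold up to the stopping time.

By (8), $x_m$ is bounded for $t\le1$ and equals $x_0+o(1)$ at $t=1$. Afterwards $B$ changes by $O(m^2)$ on any time interval of bounded length. By (4), the local mean of $R$ is therefore $\bar n\rho$, up to errors whose effect on $y_m$ tends to zero.

By (5), $x_m^2$ is within $o(1)$ of a uniformly Lipschitz function of $\tau$. The Arzelà–Ascoli theorem gives subsequential limits, and each satisfies

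$$\frac{d(x^2)}{d\tau}=2x^2(y+x-x^2),\qquad\frac{dy}{d\tau}=\delta(\kappa-y-ax).$$

Since $x_0>0$, the limit has $x>0$ and is the unique solution of (6). In particular, the stopping level is never reached. ∎

*Proof of Theorem 3.* Forward orbits of (6) are bounded. Indeed $y\le\max(y_0,\kappa)$, which bounds $x$, and this in turn bounds $y$ from below.

(i) Put $E=y+x-x^2$. Wherever $E=0$,

$$\frac{dE}{d\tau}=\delta\,[\kappa+(1-a)x-x^2]<0.$$

Thus $E$ changes sign at most once, from positive to negative. So $x$ is eventually monotone, and the orbit tends to the only equilibrium in $x\ge0$, which is $(0,\kappa)$. The sign of $E(0)$ gives the two alternatives. If $x_-<x_0<x_+$, then $y\le\kappa$ implies $x\le x_+$. Continuous dependence at $\delta=0$ shows that the maximum tends to $x_+$.

To control the network for all time, take $0<\eta<|\kappa|/4$. Choose $\tau_1>0$ such that $x+|y-\kappa|<\eta$ for $\tau\ge\tau_1$. Theorem 2 applies up to $\tau_1$.

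Afterwards, as long as $x_m\le2\eta$ and $\int_{\tau_1}^\tau x_m^2\le1$, Theorem 1 applies with one fixed $M$. Since $y_m\le\kappa$, it gives

$$x_m(\tau)^2+|\kappa|\int_{\tau_1}^\tau x_m^2\ \le\ \eta^2+o(1).$$

The error is independent of $\tau$. For small $m$ both provisional inequalities are therefore strict, and they hold forever. By (4) and the feedback equation, $|y_m-\kappa|\lesssim\eta$ as well. As $\eta$ is arbitrary, the convergence is uniform.

For fixed small $m$ we have $\rho\in L^2(0,\infty)$, and hence $Z\in L^2(0,\infty)$ by the proof of Theorem 1. The function $Z$ is uniformly continuous, because $|\dot\theta-\omega|\le\sup|h|$. Thus $R\to0$, and consequently $S\to K$.

(ii) The unique equilibrium with $x>0$ has trace $x_*(1-2x_*)-\delta>0$ and determinant $\delta(\kappa+x_*^2)>0$. It is a repeller.

The point $(0,\kappa)$ is a saddle whose stable manifold is the axis $x=0$. If the limit set of an orbit in $x>0$ met this axis, it would contain the saddle and another point of the axis. The backward orbit of that point is unbounded, which is impossible in a compact invariant set. By the Poincaré–Bendixson theorem, the limit set is a periodic orbit. Theorem 2 gives the statement about the network. ∎

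## Conclusions

For small mass near onset, the adaptive KMI has a planar mean-field description. Its critical manifold consists of the axis $x=0$ and the parabola $y=x^2-x$, which folds at $(\frac12,-\frac14)$. The repelling part of the parabola is the excitation threshold, and the fold terminates the burst. Both come from the term $pm\rho$, so inertia alone creates the excitability. The same system governs unimodal and bimodal populations, and it has no chaotic orbits. This confirms the prediction of [1] in the present scaling.

Three questions remain open. The theorems do not cover masses of order one, such as the value $m=2$ simulated in [1]. They do not address the chaotic bursting expected there for large masses. Finally, while the excitable response is controlled for all time, a sustained burst train is controlled only on bounded intervals of slow time. Whether it stays regular forever at fixed $m$ is not decided here.
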